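# Near-Optimal Post-disaster Repair Scheduling Takes Time Exponential in Nearly 1/ε² under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The order in which crews repair a damaged distribution network determines how long its customers wait for power. For radial networks divided into islands by switches, Tan, Das, Arabshahi and Kirschen approximate the total weighted energization time on $m$ crews within $2-1/m$. We bound the running time needed to improve this ratio to $1+\varepsilon$. Let $n$ be the number of lines, and omit factors polynomial in the input length. Under the Exponential Time Hypothesis (ETH), time $2^{O(\varepsilon^{-2+\eta}\operatorname{polylog} n)}$ is insufficient for every $\eta>0$. The exponent 2 is optimal: we give a deterministic quasi-polynomial scheme with running time $2^{O(\varepsilon^{-2}\log^5 n)}$. Under Gap-ETH, time $2^{o(\varepsilon^{-2})}$ is insufficient even if every island is attached directly to the source and all repair times lie within a factor of 10. This special case is order scheduling on identical machines.

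**Keywords:** Repair scheduling, Group soft precedence constraint, Order scheduling, Exponential Time Hypothesis

## 1. Introduction

A severe storm can leave a utility with far more broken lines than repair crews. The switches of a distribution network divide it into islands, and an island regains power only when it and every island upstream are fully repaired. Since the crews must be dispatched quickly, both the quality of the schedule and the time taken to compute it matter.

Tan, Das, Arabshahi and Kirschen [1] gave two polynomial-time algorithms for this problem, with ratios $2$ and $2-1/m$. In this work we ask how close to optimal any algorithm can get in a given amount of time.

### 1.1 Related Work

The fully automated case, with a switch on every line, is strongly NP-hard [2]. If no island lies upstream of another, the problem is order scheduling on identical machines. For that case Leung, Li and Pinedo [3] obtained the ratio $2-1/m$. Correa, Skutella and Verschae [4] gave approximation schemes when the number of machines, orders, or jobs per order is constant.

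With one island the problem is makespan minimization, and this is the source of the strongest earlier lower bound that we know. Chen, Jansen and Zhang [5] showed that ETH excludes schemes with running time $2^{O(\varepsilon^{-1+\eta})}$ times a polynomial. Makespan cannot give a larger exponent, because it has a scheme with dependence $2^{\tilde O(1/\varepsilon)}$ [6]. For $\ell_q$-norm load balancing the right exponent is $1/2$ [7].

We use several existing ideas. Marx [8] derived running time bounds for approximation schemes from short PCPs. Long jobs that leave slots of graded sizes appear in [5]. Section 4 adapts the way Doron-Arad, Kulik and Manurangsi [9] pack many constraints into two knapsack inequalities. Our algorithm uses the time windows of Sitters [10] and standard time stretching [11], and its analysis uses Barvinok's interpolation method for permanents [12]. Comparing distributions through power sums is familiar from Daskalakis and Papadimitriou [13], and the permutation mixtures that arise here were studied by Han and Niles-Weed [14].

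### 1.2 Our Results

Section 2 states the model and the hypotheses. Write $|I|$ for the input length.

In Section 3 we encode a formula with $N$ clauses in a network of polynomial size, with a relative cost gap of $\Omega(N^{-1/2})$. Under ETH this excludes running time $2^{O(\varepsilon^{-2+\eta}n^{o(1)})}|I|^{O(1)}$ for every $\eta>0$. The construction checks about $1/\varepsilon$ constraints at each of about $1/\varepsilon$ time scales. Long feeders carry the truth assignment from one scale to the next.

Section 4 gives a second reduction, which needs neither long feeders nor widely spread repair times but has many more lines. For order scheduling with processing times in $[2,20]$, it excludes $2^{o(\varepsilon^{-2})}|I|^{O(1)}$ under Gap-ETH and $2^{O(\varepsilon^{-2+\eta})}|I|^{O(1)}$ under ETH.

Section 5 shows that the exponent in Section 3 cannot be raised. It gives a $(1+\varepsilon)$-approximation for every radial network in time $2^{O(\varepsilon^{-2}\log^5 n)}|I|^{O(1)}$.

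## 2. Problem Definition

We use the model of [1]. There are $n$ jobs (lines) with rational repair times $p_j$, to be processed without preemption by $m$ identical crews. The jobs are partitioned into islands, which are the vertices of a rooted tree $P$. We write $J'\preceq J$ if $J'$ is $J$ or an ancestor of $J$. If job $j$ occupies the interval $I_j=(S_j,C_j]$, the energization times and the cost are

$$E_J=\max_{J'\preceq J}\ \max_{j\in J'}C_j,\qquad H=\sum_J\omega_JE_J .$$

In our constructions the root is the source, which has no jobs and is energized from the start. Every other island has positive weight, which can be spread over its nodes in any way.

An *approximation scheme* is a deterministic algorithm that takes an instance and $\varepsilon\in(0,1)$ and returns a schedule within a factor $1+\varepsilon$ of optimal.

The problem GapSAT has two constant parameters $B$ and $\gamma>0$. Its input is a formula with $N$ clauses, each containing at most three literals on distinct variables, in which every variable occurs between 1 and $B$ times. One must distinguish satisfiable formulas from *no-instances*, in which every assignment violates at least $\gamma N$ clauses. We use two statements about it.

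- ETH implies that, for suitable $B$ and $\gamma$, GapSAT has no $2^{O(N^{1-\eta})}$-time algorithm for any $\eta>0$. This follows from sparsification [15], quasi-linear PCPs [16] and linear-size degree reduction [17]; see [8].
- Gap-ETH [18, 19] asserts that, for suitable $B$, $\gamma$ and $c>0$, GapSAT has no $O(2^{cN})$-time algorithm. This bounded-occurrence form is the one used in [9].

All further notation is local to its section.

## 3. A Lower Bound from Long Feeders

### 3.1 The instance

Let $d=\lceil\sqrt{3N}\rceil$, $u_i=10^i$, and $\ell_g=1+g/d$ for $0\le g\le d$. Let $R$ be an integer constant to be fixed later. Until then, implicit constants do not depend on $R$.

In this section the crews start at time 100 instead of 0, which adds the same amount to the cost of every schedule. We give weights $w_j$ to the jobs and set $\omega_J=\sum_{j\in J}w_j$.

A *formula island* has a level $i\in\{1,\dots,2d\}$ and a class $g\in\{0,\dots,d\}$. It contains $R$ jobs if $g=0$, and $Rd$ jobs otherwise. Each job has repair time $\ell_gu_i$ and weight $\ell_g/u_i$.

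- Each variable receives its own pair $(i,g)$ with $i\le d$ and $g\ge1$. Each of its two literals gets a path of islands attached to the source. The first island, the *head*, has level $i$ and class $g$. The others have class 0 and levels $i+1,\dots,2d$.
- Each clause receives its own pair $(i,g)$ with $i>d$ and $g\ge1$. For each of its literals, a *leaf* island of level $i$ and class $g$ is attached to the level $i-1$ island of that literal's path.

A job of level $i$ and class $g$ has two intended positions:

$$\text{early: }\big(100u_i,\,(100+\ell_g)u_i\big],\qquad \text{late: }\big(1030u_i,\,(1030+\ell_g)u_i\big].$$

A *selection* makes one path per variable and one leaf per clause early, and all other formula islands late. Every selection produces the same multiset of positions. Each level has at most $M=3d^2R$ early positions and at most $M$ late ones.

We complete these positions to a *template* on $2M$ crews. Put the early positions of each level on distinct crews among the first $M$, and the late positions on distinct crews among the other $M$. For $0\le i\le 2d+1$, cut the time axis of the first $M$ crews at $1000u_i$ and that of the others at $1030u_i$.

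The segment ending at cut $i$ contains at most one position, which lies at its beginning. Fill the rest of the segment with one *filler job* of level $i$ and weight $4000/u_i$. In the template, this filler starts in $[100u_i,104u_i]$ and has length at least $896u_i$.

The fillers with a common template end time $\tau$ form an island attached to the source. Add to this island a weightless *timer job* of length $\tau-100$, so that it is never energized before $\tau$. There are $z=4d+4$ timers, and we set $m=2M+z$.

Let $H_0$ be the value of $\sum_jw_jC_j$ in the template. It does not depend on the selection. Both $H_0$ and $n$ are $O(Rd^3)$.

**Proposition 1.** *If the formula is satisfiable, some schedule has cost $H_0$.*

*Proof.* Select the paths of the true literals and, for each clause, the leaf of one true literal. Follow the template, and give each timer its own crew. All formula ancestors of an early island are early. A late island finishes after every formula island of lower level. Hence $E_J=C_j$ whenever $j\in J$. ∎

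### 3.2 Pricing crew time

To analyze an arbitrary schedule, we charge its jobs for the time they occupy. Set $\pi(t)=0$ outside $(100,800u_{2d+1}]$. Inside this range, for $t\in(80u_i,800u_i]$, set

$$\pi(t)=\begin{cases}970/u_i,& 100u_i<t\le102u_i,\\ 400/u_i,&103u_i<t\le103.2u_i,\\ 3000/u_i,&\text{otherwise.}\end{cases}$$

Write $\Pi(I)=\int_I\pi$. The integral of $\pi$ over all time is $\Pi_0=O(d)$.

Fix a schedule. From now on, "job" excludes the timers. Each job gets a reference interval $I_j^*=(S_j^*,C_j^*]$. For a filler this is its template interval. For a formula job it is the intended position whose start is nearer to $S_j$, and we call the job early or late accordingly. For $j\in J$, define

$$\varphi_j=w_jC_j^*+\Pi(I_j^*),\qquad x_j=w_jE_J+\Pi(I_j)-\varphi_j .$$

For a formula job, both positions give $\varphi_j=1070\ell_g+\ell_g^2$. Thus $\varphi_j$ does not depend on the schedule, and $\varphi_j=O(1)$ for all jobs.

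**Lemma 1.** *Every job $j\in J$ of level $i$ satisfies*

$$x_j\ge\min\{1,\ |S_j-S_j^*|/u_i\}\qquad\text{and}\qquad \Pi(I_j\triangle I_j^*)=O(x_j).$$

*A formula job also satisfies $x_j\ge w_j(E_J-C_j)$.*

*Proof.* Let $j$ be a filler. Then $E_J\ge\max\{C_j,C_j^*\}$. As its interval slides left from $I_j^*$, the start passes prices of at least $400/u_i$. The end stays beyond $896u_i$, where prices are at most $300/u_i$. As the interval slides right, $w_jC_j$ grows at rate $4000/u_i$, while $\Pi(I_j)$ falls at rate at most $3000/u_i$. In both cases $x_j\ge100|S_j-S_j^*|/u_i$.

Let $j$ be a formula job. Put $\ell=\ell_g$, $s=S_j/u_i$, $v=S_j^*/u_i$ and $G(t)=t+u_i\pi(u_it)-1070$. Direct substitution gives

$$x_j-w_j(E_J-C_j)=\int_s^{s+\ell}G(t)\,dt-\frac{\ell^2}{2}. \tag{1}$$

At times when the crews are available, $G$ behaves as follows:

- $G(t)=t-100$ on $(100,102]$, and $G(t)=t-1030$ on $(1030,1032]$;
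- $G\ge-570$ on $(103,103.2]$, and $G\ge2000$ on the rest of $(80,800]$;
- $G\ge27$ everywhere else.

We show that (1) is at least $\min\{1,|s-v|\}$. If $(s,s+\ell]$ meets $(103,103.2]$, then a part of it of length at least $0.8$ has $G\ge2000$. In that case (1) is at least $1600-114-2$.

Otherwise, $G\ge27$ on the part of the interval outside $(v,v+2]$, and there are three cases.

- If $s\ge v$, then $G(t)\ge\min\{t-v,27\}$ on the interval, so (1) is at least $\min\{s-v,1\}$.
- If $s=v-y$ with $0<y\le1$, then (1) is at least $27y+(\ell-y)^2/2-\ell^2/2\ge25y$.
- If $s<v-1$, then (1) is at least $27-2$.

This proves both lower bounds on $x_j$.

It remains to bound the symmetric difference. If $|S_j-S_j^*|\le u_i$, it has length at most $2|S_j-S_j^*|$ and lies where $\pi\le3000/u_i$. Otherwise $x_j\ge1$, and $\Pi(I_j)+\Pi(I_j^*)\le x_j+2\varphi_j=O(x_j)$. ∎

Let $\Delta_{i,g}$ be the number of early jobs of level $i$ and class $g$, minus the corresponding number in the template. Put $X=H-H_0+2z\Pi_0$.

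**Lemma 2.** *We have $\sum_jx_j\le X$ and $\sum_i\sum_{g\ge1}|\Delta_{i,g}|=O(dX)$.*

*Proof.* Let $A(t)$ and $A^*(t)$ count the intervals $I_j$ and $I_j^*$, respectively, that contain $t$. The template keeps exactly $2M$ crews busy wherever $\pi>0$, so $H_0=\sum_j\varphi_j-2M\Pi_0$. Therefore

$$H-H_0=\sum_jx_j+\int\pi\,(2M-A).$$

Since $A\le2M+z$, we have $|2M-A|\le 2M-A+2z$. It follows that

$$\sum_jx_j+\int\pi\,|2M-A|\le X.$$

By Lemma 1 and the triangle inequality, $\int\pi\,|2M-A^*|=O(X)$.

For $g\ge1$, the interval $\big((100+\ell_{g-1})u_i,(100+\ell_g)u_i\big]$ has total price $970/d$. On it, $A^*-2M=\sum_{g'\ge g}\Delta_{i,g'}$. These intervals are disjoint, so the absolute values of all these partial sums add up to $O(dX)$. Taking consecutive differences proves the lemma. ∎

### 3.3 Recovering an assignment

**Lemma 3.** *For a no-instance, every schedule has $X=\Omega(RN)$.*

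*Proof.* Call a job *clean* if $x_j<1/2$, and *dirty* otherwise. There are at most $2X$ dirty jobs.

*Step 1.* Let $j\in J$ be a clean early job of level $i$. Let $j'$ be a clean job in $J$ or in its parent. We claim that $j'$ is early.

Lemma 1 gives $C_j<102.5u_i$. If $j'$ were late, it would also give $C_{j'}>1030u_{i-1}=103u_i$. Then $x_j\ge w_j(E_J-C_j)>1/2$, a contradiction.

*Step 2.* Call a variable *bad* if some island on its paths has only dirty jobs, or if both of its heads contain a clean early job. Call a clause *bad* if none of its leaves contains a clean early job.

A bad variable of the first kind accounts for at least $R$ dirty jobs. Now take a bad variable of the second kind, or a bad clause, with pair $(i,g)$. For the variable, Step 1 shows that all clean jobs of both heads are early. For the clause, no clean job of its leaves is early. The template has exactly $Rd$ early jobs with this pair. In either case, therefore, $|\Delta_{i,g}|$ plus the number of dirty jobs with this pair is at least $Rd$.

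By Lemma 2, there are $O(X/R)$ bad variables and clauses.

*Step 3.* Make a variable true exactly when the head of its positive literal contains a clean early job. Consider a clause that is not bad and has no bad variable. One of its leaves contains a clean early job. Applying Step 1 repeatedly, so does each formula ancestor of that leaf, including the head of its literal. The opposite head contains no such job, so the literal is true.

The assignment thus violates $O(BX/R)$ clauses, and this number is at least $\gamma N$. ∎

**Theorem 1.** *Under ETH, for every $\eta>0$, repair scheduling has no approximation scheme with running time*

$$2^{O(\varepsilon^{-2+\eta}\,n^{o(1)})}\,|I|^{O(1)}.$$

*Under Gap-ETH it has none with running time $2^{o(\varepsilon^{-2})}|I|^{O(1)}$. Both statements also hold for fully automated networks.*

*Proof.* We have $z\Pi_0=O(N)$. For a large enough constant $R$, Lemma 3 therefore gives $H\ge H_0+\Omega(N)$ for every schedule of a no-instance. Since $H_0=O(N^{3/2})$, Proposition 1 shows that a scheme decides GapSAT with some $\varepsilon=\Theta(N^{-1/2})$. Moving the starting time back to 0 only increases the relative gap.

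The instance has $O(N^{3/2})$ jobs, and its numbers have $O(\sqrt N)$ bits. The two running times thus become $2^{O(N^{1-\eta/2+o(1)})}$ and $2^{o(N)}$, contradicting the respective hypotheses.

For a fully automated network, replace each island by a path of its lines, with a switch on each line. Put the weight of the island on the last node and attach its children there. Give the other nodes positive weights so small that the schedule of Proposition 1 costs at most $H_0+1$. No schedule becomes cheaper, so the gap remains. ∎

## 4. A Lower Bound for Order Scheduling

In this section every island is attached directly to the source. The reduction has an integer parameter $D$ with $1\le D\le N$.

### 4.1 The instance

We first express the formula as an exact cover problem. There is an element for every variable, every clause, and every occurrence of a variable in a clause.

- Each variable gives two sets. The set for *false* contains only the variable. The set for *true* also contains all its occurrences.
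- Each satisfying assignment of the variables of a clause gives a set. It contains the clause and those of its occurrences whose variable is assigned false.

A satisfiable formula has an exact cover. Conversely, take any subfamily, and let each variable that is covered exactly once take the value of its set. A clause is satisfied whenever it, its variables and its occurrences are all covered exactly once. In a no-instance, every subfamily therefore covers at least $\gamma N/B$ elements a number of times other than one.

Put $b=\lceil\sqrt{7N/D}\rceil$. Add new elements, each with its own singleton set, until the universe $U$ has $Db^2$ elements. Every element lies in between one and seven sets. The total size $W$ of the sets is thus between $|U|$ and $7|U|$. Divide $U$ into groups $1,\dots,b$, and each group into blocks $1,\dots,D$ of $b$ elements.

Let $k=2Db$, $Q=8^b$ and $\Lambda=20|U|DQ$. A *coded job* of class $c\in\{0,\dots,k\}$ has length $p_c=3-c/(k+1)$. A *bulk job* has length 2.

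Each element $v$ has a *bundle* of jobs. We specify its coded jobs by the number $F_v(c)$ of those with class at most $c$. Suppose $v$ is element $j\in\{0,\dots,b-1\}$ of block $\beta$ in group $h$. Put $a_v(2\beta-1)=8^j$, $a_v(2\beta)=-8^j$, and $a_v(i)=0$ for all other $i$. The bundle has one job of class 0. Its other coded jobs have classes $2D(h-1)+i$, with

$$F_v\big(2D(h-1)+i\big)=\Lambda^h\,\big(iQ+a_v(i)\big),\qquad 1\le i\le2D. \tag{2}$$

These numbers increase with $i$, so the bundle is well defined.

Each set becomes an island containing a copy of the bundle of each of its elements. Its weight is the size of the set. Let $n_0$ be the total number of coded jobs in these islands. Add $Z=20n_0+1$ bulk jobs to every bundle.

There are two more islands, each of weight $20W$. We call their jobs *fillers*.

- Island $J_1$ has $n_0$ jobs of length 10. For every $v\in U$ and every coded job in the bundle of $v$, say of class $c$, it also has a job of length $10-p_c$.
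- Island $J_2$ has $ZW$ jobs of length 20 and $Z|U|$ jobs of length 18.

The number of crews equals the number of fillers. All repair times lie in $[2,20]$. The size of the instance, and the time to construct it, are

$$\Lambda^{O(b)}=2^{O(N/D+\sqrt N\log N)}. \tag{3}$$

Put $H_0=622W-19|U|$.

**Proposition 2.** *If the formula is satisfiable, some schedule has cost at most $H_0$.*

*Proof.* Give each crew one filler. Run each job of the islands in an exact cover before its matching filler, of length $10-p_c$ or 18. Run the remaining coded jobs after distinct fillers of length 10, and the remaining bulk jobs after distinct fillers of length 20. The cost is at most $600W+3|U|+22(W-|U|)=H_0$. ∎

### 4.2 The cost gap

**Lemma 4.** *For a no-instance, every schedule has cost at least $\big(1+\Omega(1/\sqrt{DN})\big)H_0$.*

*Proof.* We have $E_{J_1}\ge10$ and $E_{J_2}\ge20$. Let $\lambda=\max\{E_{J_1}-10,\,E_{J_2}-20\}$. No set island is energized before time 3. If $\lambda\ge1$, then $H\ge623W$ and we are done. Assume $\lambda<1$. No crew can then process two fillers, so each crew processes exactly one.

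*Step 1.* Count the bulk jobs that finish strictly before time 22. A crew with a filler of length 20 finishes none, and a crew with a filler of length 18 finishes at most one. There are at most $2n_0$ other crews, and each finishes at most ten. The total is less than $Z(|U|+1)$. Hence the set islands energized before time 22 have total weight at most $|U|$.

Call a set *early* if its island is energized before time 9. Let $W'$ be the total weight of the early sets. Then

$$H\ge H_0+20W\lambda+6(|U|-W'). \tag{4}$$

Since $k=O(\sqrt{DN})$, we may assume that $\lambda<1/(k+1)$.

*Step 2.* Every job of an early set precedes the filler on its crew. No coded job can precede a filler of length 10, 18 or 20. At most one can precede a filler of length $10-p_c$, and its class must be at least $c$.

Let $1+y_v$ be the number of early sets containing $v$, so that $-1\le y_v\le6$. Counting jobs of class at most $c$ gives

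$$\sum_{v\in U}y_vF_v(c)\le0\qquad\text{for every }c.$$

Take $c=2D(h-1)+i$. The elements outside group $h$ contribute at most $6|U|\cdot3DQ\Lambda^{h-1}<\Lambda^h$ in absolute value. By (2), the elements of group $h$ contribute an integer multiple of $\Lambda^h$, which therefore cannot be positive. With $Y_h$ the sum of $y_v$ over group $h$, we obtain

$$iQ\,Y_h+\sum_{v\text{ in group }h}y_va_v(i)\le0,\qquad1\le i\le2D. \tag{5}$$

*Step 3.* The sum in (5) has absolute value less than $Q$, so $Y_h\le0$. Suppose $Y_h=0$. The inequalities for $i=2\beta-1$ and $i=2\beta$ then give $\sum_j(1+y_{v_j})8^j=\sum_j8^j$, where $v_0,\dots,v_{b-1}$ are the elements of block $\beta$. Base 8 expansions are unique, so every element of the group is covered exactly once.

At least $\gamma N/(BDb)=\Omega(b)$ groups contain an element that is not covered exactly once. Each of them has $Y_h\le-1$. Hence $|U|-W'=-\sum_hY_h=\Omega(b)$. Since $H_0=O(Db^2)$ and $Db=O(\sqrt{DN})$, the lemma follows from (4). ∎

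**Theorem 2.** *Consider instances in which every island is attached to the source and all repair times lie in $[2,20]$. Under Gap-ETH they have no approximation scheme with running time $2^{o(\varepsilon^{-2})}|I|^{O(1)}$. Under ETH they have none with running time $2^{O(\varepsilon^{-2+\eta})}|I|^{O(1)}$, for any $\eta>0$.*

*Proof.* By Proposition 2 and Lemma 4, a scheme decides GapSAT with some $\varepsilon=\Theta(1/\sqrt{DN})$. For constant $D$, (3) turns the first running time into $2^{o(N)+O(N/D)}$, where the constant in $O(N/D)$ does not depend on $D$. A large enough $D$ contradicts Gap-ETH.

For the second statement, assume $\eta<1$ and take $D=\lceil N^{\eta/4}\rceil$. The running time becomes $2^{O(N^{1-\eta/4})}$. ∎

## 5. An Algorithm with the Matching Exponent

The algorithm divides a window of time into about $\varepsilon^{-2}\log^2n$ cells. For each cell it records a few power sums of the start and end times that fall there. The difficulty is that an error of one cell per job could accumulate along the sequence of a crew. We show that matching the power sums prevents this.

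Scale the repair times to integers, and complete all jobs of length zero at time 0. Assume $m\le n$. Let $K=\lceil c_0/\varepsilon\rceil$ for a large absolute constant $c_0$, and put $\delta=1/K$. If $n\le K$, we solve the problem exactly by enumeration in $2^{O(K\log K)}$ steps. Otherwise put $r=\lceil10\log_2n\rceil$. Running times in this section omit factors $|I|^{O(1)}$.

### 5.1 Plans and signatures

We use Barvinok's theorem [12, Theorem 1.3]: a complex square matrix whose entries all lie within distance $0.195$ of 1 has nonzero permanent.

**Lemma 5.** *Let $a,b\in[0,1/(40r)]^k$ have equal power sums of orders $1,\dots,r$. Let $Z_1,\dots,Z_k$ be independent standard normal variables. Then the laws of the multisets $\{a_i+Z_i\}$ and $\{b_i+Z_i\}$ are within total variation distance $2k4^{-r}$.*

*Proof.* List the first multiset in uniformly random order. Its density at $z$, relative to the standard normal law on $\mathbb R^k$, is $\exp\big(h_a(1)-\|a\|^2/2\big)$, where

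$$h_a(t)=\log\frac{\operatorname{per}\big(e^{tz_ia_j}\big)_{i,j}}{k!}.$$

Fix $z\in[-r,r]^k$. For complex $|t|\le4$ we have $|tz_ia_j|\le0.1$, so the permanent is nonzero. Thus $h_a$ is analytic on this disc, with $h_a(0)=0$ and $\operatorname{Re}h_a\le0.1k$. By Carathéodory's inequality, its $s$-th Taylor coefficient has modulus at most $0.2k4^{-s}$.

That coefficient is a symmetric polynomial of degree $s$ in $a$. The coefficients of $h_a$ and $h_b$ therefore agree up to order $r$, and $|h_a(1)-h_b(1)|\le k4^{-r}$. We also have $\|a\|=\|b\|$. So the two densities are within a factor $\exp(k4^{-r})$ on $[-r,r]^k$. Under either law, the complement of this box has probability at most $2ke^{-(r-1)^2/2}\le k4^{-r}$. ∎

Fix $T>0$. Epoch 0 is $[0,T)$, and epoch $a$ is $[2^{a-1}T,2^aT)$ for $1\le a\le K+1$. Let $\theta_a$ be the length of epoch $a$. Divide each epoch into $40r^2K$ equal half-open *cells*, and each cell into $n$ equal *steps*. There are $q=O(K^2r^2)$ cells.

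A *target* gives each island a deadline

$$D_J\in\{2^a(1+i\delta)T:\ 0\le a<K,\ 0\le i\le K\}\cup\{\infty\},$$

such that $D_{J'}\le D_J$ whenever $J'\preceq J$. Jobs with an infinite deadline are left unscheduled. The target is *$\alpha$-feasible* if some schedule completes every other job $j\in J$ by time $\alpha D_J$.

A *plan* is a target together with an interval $(s_j,e_j]$ for every job $j\in J$ with $D_J<\infty$. The endpoints must be step boundaries, with $e_j-s_j\ge p_j$ and $e_j\le(1+2\delta)D_J$. The plan is *proper* if its intervals can be assigned to the $m$ crews without overlap.

Every 1-feasible target has a proper plan. To obtain one, run the jobs of each crew in order and round each end time up to a step boundary. Up to job $j\in J$ there are at most $n$ roundings, and each adds at most $2\delta D_J/n$.

An interval is *short* if both endpoints lie in the same cell, and *long* otherwise. The *signature* of a plan records, for each cell:

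- the total length of its short intervals;
- the power sums of orders $0,\dots,r$ of the starts of long intervals that fall in it;
- the same power sums for the ends of long intervals.

Lengths are measured in steps, and positions in steps from the left end of the cell. Each entry is then an integer between 0 and $n^{r+1}$. The number of signatures is therefore $n^{O(r^2q)}=2^{O(K^2\log^5n)}$.

**Lemma 6.** *If a plan has the same signature as a proper plan, then its target is $(1+10\delta)$-feasible.*

*Proof.* Call the proper plan *old* and the other plan *new*. Fix an assignment of the old intervals to the crews. On each crew, the old long intervals cut $[0,\infty)$ into *gaps*. The first gap starts at 0, the last is unbounded, and gaps of length zero are kept. The gaps contain all old short intervals. An *item* is an old gap or a new long interval.

*Step 1: chaining the items.* We sweep through the cells from left to right. Each crew holds one item and a real number, its *delay*. Initially the crews hold the first gaps, with delay 0. At the start of epoch $a$, each delay receives an independent normal increment with mean $\delta\theta_a$ and standard deviation $\delta\theta_a/r$.

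In each cell we make two hand-overs, in this order.

1. The crews holding new long intervals that end in the cell take over the gaps that follow old long intervals ending in the cell.
2. The crews holding gaps that end in the cell take over the new long intervals that start in the cell.

Every item that is to be handed over is being held at that moment. Indeed, a long interval starts in an earlier cell than it ends, and a gap starts no later than it ends. By the equality of signatures, the end times given up and the start times taken over have equal power sums of orders $0,\dots,r$. In particular, their numbers agree.

Suppose a crew with delay $u$ gives up an item with planned end $e$ and takes an item with planned start $s$. It begins that item at time $e+u$, and its delay becomes $e+u-s$. If all increments are nonnegative, the items of a crew do not overlap.

*Step 2: choosing the hand-overs.* Let $\mathcal N_a$ be the law of the sum of one increment from each of the epochs $0,\dots,a$. It is normal with mean $\mu_a=\delta2^aT$. Its standard deviation is at most $\mu_a/r$, and at least $40r$ times the cell width in epoch $a$.

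Suppose the delays $u_i$ entering a hand-over are independent with law $\mathcal N_a$. Let $u'_j$ be independent variables with the same law. After shifting and scaling, Lemma 5 shows that the multisets $\{e_i+u_i\}$ and $\{s_j+u'_j\}$ are within total variation distance $2n4^{-r}$.

We assign the times $e_i+u_i$ to the next items according to the conditional law of the vector $(s_j+u'_j)_j$ given its multiset. The outgoing delays are then within distance $2n4^{-r}$ of independent variables with law $\mathcal N_a$.

Use this rule at every hand-over, and index the delays by the items held. Applying a random map does not increase total variation distance. Hence, at every stage in epoch $a$, the joint law of the delays is within $4qn4^{-r}$ of $\mathcal N_a^{\otimes m}$.

There are at most $3q$ stages. The probability that some increment is negative, or that some delay in some epoch $a$ exceeds $2\mu_a$, is therefore

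$$O\big(q^2n4^{-r}+qne^{-r^2/2}\big)<1.$$

Fix an outcome in which neither happens. An item with planned start $s$ then begins with delay at most $4\delta\max\{s,T\}$.

Let $t_c$ be the right end of cell $c$. On each crew, the new long intervals and old short intervals whose planned ends lie in cells up to $c$ have total length at most

$$t_c+4\delta\max\{t_c,T\}. \tag{6}$$

*Step 3: replacing the short intervals.* Go through the cells in order. The *credit* of a crew is the total length of its old short intervals in the cells so far, including the current one, minus the total length of the new short intervals it has received.

Give each new short interval of the current cell to a crew with positive credit. Such a crew exists because the signatures agree. Cell widths do not decrease, so no credit falls below minus the current width.

Now discard the old intervals, and let each crew run its new jobs in order of planned end. A job whose planned end is in cell $c$ finishes within one cell width after the time (6). This is at most $(1+7\delta)\max\{e_j,T\}\le(1+10\delta)D_J$. ∎

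### 5.2 Solving one window

**Lemma 7.** *Given deadlines in $[T,2^{K+1}T]$, in time $n^{O(K^2+K\log n)}$ one can either meet all of them within a factor $1+4\delta$, or conclude that they cannot all be met.*

*Proof.* Raise every repair time to at least $\delta T/n$. This delays a schedule by at most $\delta T$. Let $g_j$ be the power of two in $(\delta p_j/2,\delta p_j]$, and round $p_j$ up to a multiple of $g_j$. After stretching time by $1+2\delta$, each job fits inside its own stretched interval with both endpoints at multiples of $g_j$. It suffices to search for schedules of this form.

There are $O(K+\log n)$ values of $g_j$, and every rounded length is at most $2Kg_j$. Hence there are $O(K^2+K\log n)$ job types, where a type consists of $g_j$ and the rounded length. Jobs of one type can be started in deadline order.

A dynamic program starts the jobs one at a time, in chronological order. Its state consists of the latest start time $t$, the number of started jobs of each type, and the multiset of end times beyond $t$. There are $2^{O(K)}n$ choices of $t$. Each such end time is a multiple of some $g_j$ in $(t,t+2Kg_j]$, so it has $O(K^2+K\log n)$ possible values. This gives the stated bound. ∎

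**Proposition 3.** *Suppose a cost is given for every island and every deadline. In time $2^{O(K^2\log^5n)}$ one can find a $(1+15\delta)$-feasible target, with a schedule for it, whose total cost is at most that of every 1-feasible target.*

*Proof.* Signatures are additive over jobs, and each job has polynomially many possible intervals. Work upward in $P$. For each island, deadline and signature, store the cheapest plan for the subtree of that island, merging its jobs and children one at a time. This yields the cheapest plan for each signature.

Apply Lemma 7 to each of these plans, with deadlines $(1+10\delta)D_J$, and return the cheapest one that succeeds. Any 1-feasible target has a proper plan. The stored plan with the same signature costs no more, and it succeeds by Lemma 6. ∎

### 5.3 The algorithm and its performance bound

> **Algorithm 1.** *For each $\rho\in\{1,\dots,K\}$, put $T_h=2^{hK-\rho}$. Consider the windows $h=0,1,\dots$, up to the first one with $T_{h+1}\ge\sum_jp_j$. In window $h$, apply Proposition 3 with $T=T_h$ and costs $\omega_Jf_h(D_J)$, where*
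> $$f_h(T_h)=0,\qquad f_h(\infty)=2T_{h+1},\qquad f_h(D)=D\ \text{ otherwise.}$$
> *In the last window, disallow the deadline $\infty$. Run the schedules of the windows one after another, omitting jobs that are already done. Return the best result over all $\rho$.*

**Theorem 3.** *For every radial network and every number of crews, a $(1+\varepsilon)$-approximate schedule can be computed deterministically in time $2^{O(\varepsilon^{-2}\log^5n)}|I|^{O(1)}$.*

*Proof.* The running time follows from Proposition 3. Put $\alpha=1+15\delta<2$, and let $D_J^h$ be the deadline computed for island $J$ in window $h$. If $h$ is the first window in which this deadline is finite, then

$$E_J\le\alpha\Big(\sum_{h'<h}T_{h'+1}+D_J^h\Big).$$

We claim that

$$E_J\le\alpha\sum_{h'}f_{h'}(D_J^{h'}). \tag{7}$$

This is immediate if $D_J^h>T_h$. If $D_J^h=T_h$ and $h\ge1$, the factor 2 in $f_{h-1}(\infty)$ covers the last term. If $h=0$ and $D_J^0=T_0$, then $\alpha T_0<1$. Neither $J$ nor its ancestors then contain a job of positive length, so $E_J=0$.

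Let $E_J^*$ be the energization times of an optimal schedule without idle time. In each window, round $E_J^*$ up to the next allowed deadline. This gives a 1-feasible target. Summed over the windows, its values of $f_h$ for island $J$ are at most

$$(1+\delta)E_J^*+2\sum_{h\ge1:\ T_h<E_J^*}T_h .$$

Each power of two occurs as some $T_h$ for at most one $\rho$. The second term therefore averages at most $4\delta E_J^*$ over $\rho$. By (7) and Proposition 3, the best $\rho$ gives a ratio of at most $\alpha(1+5\delta)\le1+\varepsilon$. ∎

## 6. Conclusion and Future Work

Under ETH, and allowing factors polylogarithmic in $n$ in the exponent, approximating repair scheduling within $1+\varepsilon$ takes time exponential in $(1/\varepsilon)^2$, and no smaller power suffices. For a single island the corresponding power is 1. The lower bound also holds for fully automated networks. When the dependence on the input length must be polynomial, it holds for order scheduling as well.

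Our algorithm is quasi-polynomial. It matches the ETH bound of Theorem 1, but it does not show that time $2^{O(\varepsilon^{-2})}|I|^{O(1)}$ is attainable, which would match the Gap-ETH bounds exactly. We also leave open whether the ETH bound of Theorem 1, with its factor $n^{o(1)}$, holds for networks of bounded depth.
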